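# Minimax Rates for Testing a High-Dimensional Mediation Effect with Many Exposures

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how small a mediation effect $\gamma$ can be detected when $q$ exposures act on an outcome through $p$ mediators, and both numbers grow with the sample size $n$. The model is linear and Gaussian, with a well-conditioned mediator covariance, unrestricted direct effects, and a bounded $s$-sparse mediator–outcome vector. The exposure–mediator matrix may be dense. Its spectral norm is bounded, and its squared Frobenius norm is of order at most $r\le q$. Put $k=s\log p$, and suppose that $s\le p^{1/2-\nu}$ for a fixed $\nu>0$ and that $q$ and $k$ are at most a small multiple of $n$.

When the mediator errors have known identity covariance, the minimax separation in $\|\gamma\|^2$ is
$$\frac{\sqrt q}{n}+\frac{k^2}{n^2}+\frac{q^{1/2}k^{3/2}}{n^2}+\frac{(qrk)^{1/3}}{n^{4/3}},$$
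up to constants and a factor $(\log p)^{1/3}$ in the last term. When the covariance is unknown, the first three terms give the exact order provided $r\le\max(k,n^2/k^2)$, which includes every $r\le n^{2/3}$. The optimal tests are valid in finite samples over the whole composite null, but take exponential time. A polynomial-time test attains $\sqrt q/n+\min(\sqrt q\,k^2/n^2,\,k/n)$, and a low-degree lower bound matches this up to logarithmic factors.

## 1 Introduction

Mediation analysis asks how much of the effect of exposures on an outcome passes through intermediate variables [1]. For $n$ subjects, collect the exposures in $A\in\mathbb R^{n\times q}$, the mediators in $M\in\mathbb R^{n\times p}$ and the outcomes in $Y\in\mathbb R^n$. The linear structural equation model is
$$M=AB^\top+E,\qquad Y=A\theta_A+M\theta+Z,\tag{1}$$
where $E$ and $Z$ are noise. The matrix $B\in\mathbb R^{p\times q}$ holds the exposure–mediator coefficients, $\theta\in\mathbb R^p$ the mediator–outcome coefficients, and $\theta_A\in\mathbb R^q$ the direct effects. The mediation effect is $\gamma=B^\top\theta$, and we test
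$$\mathrm H_0:\gamma=0\qquad\text{against}\qquad \mathrm H_a:\gamma\ne0.\tag{2}$$
The null holds when $B$ vanishes, when $\theta$ vanishes, when both do, and when nonzero pathways cancel.

In genetic studies the exposures are numerous as well. One asks, for example, whether many variants jointly affect a trait through gene expression [2]. The natural effect size is then $\|\gamma\|^2$, which for standardized exposures is the outcome variance that they transmit through the mediators.

Tests of (2) with high-dimensional mediators were proposed by Zhou, Wang and Zhao [3] and by Guo, Li, Liu and Zeng [4] for a small number of exposures. Our starting point is the test of Lin, Guo, Sun and Lin [5], which allows dense $B$ and is valid under every part of the null. They let $q$ grow, subject to $qs\log(p+q)\ll\sqrt n$, where $s$ is the sparsity. For an effect spread evenly over the exposures, their power guarantee requires $\|\gamma\|^2\gg q/n$. More recently, Lahiry, Mukherjee and Sur [6] removed sparsity for a single exposure, with $p\asymp n$ and known mediator covariance, and Nguyen et al. [7] studied estimation with many exposures. These works do not identify the smallest detectable effect.

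Related optimality results in sparse regression concern scalar targets: a linear functional with a known loading [8, 9], or an inner product of two sparse vectors [10]. Xie and Huang [9] also give low-degree evidence of a computational barrier for known loadings. Group tests [11, 12] treat many constraints, again with known loadings. In (2) the loading is an unknown dense matrix, whose rows may be too weak to estimate and yet too strong to ignore.

This paper studies the minimax separation for (2) with $q$ and $k=s\log p$ up to a small multiple of $n$. We assume Gaussian errors, $s\le p^{1/2-\nu}$, and the norm bounds in Section 3.1. These include $\|B\|_F^2\lesssim r$, where $r=q$ adds nothing to the bound on the spectral norm. Define
$$\psi_0=\frac{\sqrt q}{n}+\frac{k^2}{n^2}+\frac{q^{1/2}k^{3/2}}{n^2}.\tag{3}$$
Table 1 lists the results.

**Table 1.** Detectable order of $\|\gamma\|^2$ under Assumptions (A1)–(A3).

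| Setting | Attained rate | Matching lower bound |
|---|---|---|
| Known covariance | $\psi_{\rm k}=\psi_0+(qrk)^{1/3}n^{-4/3}$ | For identity covariance, up to $(\log p)^{1/3}$ in the last term |
| Unknown covariance | $\psi_{\rm u}=\psi_0+k\sqrt{qr}/n^2$ | Up to constants, if $r\le\max(k,n^2/k^2)$ |
| Unknown covariance, polynomial time | $\psi_{\rm p}=\sqrt q/n+\min(\sqrt q\,k^2/n^2,\,k/n)$ | For low-degree polynomials, up to logarithms |

The four terms of $\psi_{\rm k}$ have different origins.

- The first would remain if $\theta$ were known.
- The second comes from weak signals placed on the same few mediators in both equations. It is already present for $q=1$.
- The third arises because the weak signal in $B$ is harder to see when it is spread over all exposures.
- The fourth comes from one strong mediator and many weak ones. The data cannot tell whether their effects add or cancel.

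The main new tool is a way of learning a subspace of composite mediators. We pass through the exposures one at a time and keep multiplicative weights on sparse directions, using the update of [13]. The resulting subspace, of any sufficiently large prescribed dimension $L$, captures the effect of a fixed sparse unit direction up to squared error $\sqrt{qk}/n+r/L$. Here $\sqrt{qk}/n$ is the scale at which a sparse rank-one signal in $B$ can be detected [14]. For $q\gg k$ this is far below the scale $q/n$ at which a row of $B$ can be estimated.

We also use several established ideas: constrained debiasing [15, 16, 11], cross-products of independent estimates [17], the semidefinite relaxation for sparse spectral norms [14], second-moment bounds for sparse regression [18], and the low-degree method [19].

Section 2 constructs the tests, Section 3 states the theory, and Section 4 records what remains open. Proofs are in the appendices.

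**Notation.** We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_\infty$ for the largest absolute entry. The set of unit vectors in $\mathbb R^p$ with at most $2s$ nonzero entries is $\mathcal S$. For a matrix $R$ with $p$ rows, $\|R\|_{\mathcal S}=\sup_{v\in\mathcal S}\|R^\top v\|$. The order on symmetric matrices is $\preceq$. Constants $c,C$ may change from line to line and never depend on $(n,p,q,s,r)$.

## 2 Testing the Mediation Effect with Many Exposures

The tests take $s$, $r$ and the bound $C_0$ of Section 3.1 as known. They use three tuning constants $C_1,C_2,C_3$, chosen sufficiently large in that order.

### 2.1 Learning Composite Mediators

We condition on $A$ and standardize it so that $A^\top A=nI_q$. The rows of $E$ are independent $N(0,\Sigma)$, and $Z\sim N(0,\sigma^2I_n)$ is independent of $E$.

Some orthogonal transformation of the $n$ rows turns $A$ into two stacked copies of $\sqrt{n/2}\,I_q$ followed by zeros. Applying it to $(M,Y)$ gives mutually independent data
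$$\hat B_a=B+W_a\quad(a=1,2),\qquad y_a=X_a\theta+\sigma z_a\quad(a=0,1,2).\tag{4}$$
The columns of $W_a$ are independent $N(0,2\Sigma/n)$. Each $X_a$ has $n_0=\lfloor(n-2q)/3\rfloor$ independent $N(0,\Sigma)$ rows, and $z_a$ is standard Gaussian. The direct effects do not appear in (4).

Let $\hat\theta$ keep the $s$ largest entries, in absolute value, of the Lasso estimate from $(X_0,y_0)$ with penalty of order $\sqrt{\log p/n}$. The error $\Delta=\theta-\hat\theta$ is $2s$-sparse, and
$$\gamma=B^\top\hat\theta+B^\top\Delta.$$
The difficulty lies in the second term. We look for a projection $F$ of rank at most $L$ for which $B^\top(I-F)\Delta$ is small.

The construction is used only when $k>\sqrt n$ and $q\ge4k$. Let $\mathcal N\subset\mathcal S$ be a smallest $n^{-1/2}$-net of $\mathcal S$. Draw a uniformly random orthogonal matrix $O=(o_1,\dots,o_q)$. Put $m=\lfloor q/2\rfloor$ and $\kappa=\sqrt{k/q}$, and let $[x]$ denote $x$ truncated to $[-1,1]$. For $j=1,\dots,m$, do the following.

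1. Let $\pi_j$ be the distribution on $\mathcal N$ with $\pi_j(v)\propto\prod_{i<j}\{1+\kappa\varphi_i(v)\}$.
2. Let $F_j$ project onto the eigenvectors of $V_j=\sum_v\pi_j(v)vv^\top$ whose eigenvalues exceed $1/L$.
3. For $v\in\mathcal N$, set
$$\varphi_j(v)=\big[\sqrt n\,v^\top(I-F_j)\hat B_1o_j\big]\cdot\big[\sqrt n\,v^\top(I-F_j)\hat B_2o_j\big].$$

Output $F=F_J$, with $J$ uniform on $\{1,\dots,m\}$. Since $\operatorname{tr}V_j=1$, the rank of $F$ is at most $L$. A direction gains weight when the current subspace misses its association with the next exposure.

The exposures $O_2=(o_{m+1},\dots,o_q)$ are reserved for testing. Whenever a learned $F$ is used below, $\hat B_a$ stands for $\hat B_aO_2$.

### 2.2 Test Procedures

Given a projection $F$ and weight matrices $U_1,U_2$ with $n_0$ rows, define
$$\hat\gamma_a=\hat B_a^\top\hat\theta+\frac{U_a^\top(y_a-X_a\hat\theta)}{\sqrt{n_0}},\qquad R_a=\frac{X_a^\top U_a}{\sqrt{n_0}}-F\hat B_a,\qquad T=\hat\gamma_1^\top\hat\gamma_2.\tag{5}$$
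Whenever a matrix is chosen subject to constraints below, we take the feasible one of least Frobenius norm, or zero if none is feasible.

**The test $\phi_{\rm u}$, for unknown covariance.** If $k\le\sqrt n$ or $q\le C_1(k+r)$, put $F=I$ and $\bar q=q$. Otherwise learn $F$ with $L=n\sqrt{r/q}$, and put $\bar q=\sqrt{qr}$. Choose $U_a$ subject to
$$\|U_a\|\le C_2,\qquad \|R_a\|_{\mathcal S}^2\le C_2(k+\bar q)/n.\tag{6}$$
Reject when $T>C_3\psi_{\rm u}$.

**The test $\phi_{\rm p}$, in polynomial time.** If $k\sqrt q>n$, put $F=0$ and $U_a=0$. Otherwise put $F=I$, and choose $U_a$ so that, for some symmetric $\Psi$,
$$\|U_a\|\le C_2,\qquad R_aR_a^\top\preceq\frac{C_2}{n}(qI+\Psi),\qquad\|\Psi\|_\infty\le\sqrt q\log p.\tag{7}$$
By a Schur complement, this is a semidefinite program. Reject when $T>C_3\psi_{\rm p}$.

**The test $\phi_{\rm k}$, for known covariance.** If $k\le\sqrt n$ or $q\le C_1k$, use the statistic of $\phi_{\rm u}$. Otherwise learn $F$ with
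$$L=C_1\max\{n,\,(nr^2k^2/q)^{1/3}\}.\tag{8}$$
This exceeds the sample size, so the product of the noise matrices $W_1$ and $W_2$ must be removed. Choose a $p\times p$ matrix $D$ subject to
$$\sup_{v\in\mathcal S}|v^\top Dv|\le\frac{C_2\sqrt{qk}}{n},\qquad \max(\|D\|_{\mathcal S},\|D^\top\|_{\mathcal S})\le\frac{C_2\sqrt{qL}}{n},\qquad \|F\hat B_1\hat B_2^\top F-D\|_F\le C_2\sqrt{\frac{qL}{n}}.\tag{9}$$
With $\hat\Delta_a=\Sigma^{-1}X_a^\top(y_a-X_a\hat\theta)/n_0$, set
$$T=(\hat\theta+F\hat\Delta_1)^\top\hat B_1\hat B_2^\top(\hat\theta+F\hat\Delta_2)-\hat\Delta_1^\top D\hat\Delta_2.\tag{10}$$
In both cases, reject when $T>C_3\psi_{\rm k}$.

## 3 Theoretical Results

### 3.1 Assumptions

Fix $\alpha\in(0,1/2)$, $\nu\in(0,1/2)$ and $C_0\ge2$.

**(A1)** Model (1) holds with $A^\top A=nI_q$. The rows of $E$ are independent $N(0,\Sigma)$, and $Z\sim N(0,\sigma^2I_n)$ is independent of $E$.

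**(A2)** For some $1\le r\le q$, the parameter lies in the set $\Xi$ on which $\theta_A\in\mathbb R^q$ is arbitrary and
$$\|\theta\|_0\le s,\quad\|\theta\|\le C_0,\quad\|B\|\le C_0,\quad\|B\|_F^2\le C_0^2r,\quad C_0^{-1}I\preceq\Sigma\preceq C_0I,\quad0<\sigma\le C_0.$$

**(A3)** We have $2\le s\le p^{1/2-\nu}$ and $\max(q,k)\le c_0n$, where $c_0>0$ is sufficiently small in terms of $(\alpha,C_0)$.

Any exposure matrix of full column rank can be standardized as in (A1). The bound on $\|B\|$ also follows from the eigenvalue condition in [5]. The Frobenius bound holds with $r=q$ automatically, and with any $r\ge\operatorname{rank}B$.

The setting of [5] is broader in allowing sub-Gaussian errors and approximate sparsity. It is narrower in counting $\theta_A$ among the sparse coefficients. Our lower bounds use the freedom of $\theta_A$.

Let $\Xi(\Sigma_0)$ be the part of $\Xi$ on which $\Sigma=\Sigma_0$. For a parameter set $\Xi'$, let $\rho^2(\Xi')$ be the infimum of the $x$ for which some test, possibly randomized, has both of the following properties on $\Xi'$:

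- rejection probability at most $\alpha$ wherever $\gamma=0$;
- rejection probability at least $1-\alpha$ wherever $\|\gamma\|^2\ge x$.

### 3.2 Validity, Power and Optimality

We begin with the guarantee for the learned projection.

**Proposition 1.** *Assume (A1)–(A3), and fix $\delta\in(0,1)$. There are $c,C>0$, depending only on $(\delta,C_0)$, with the following property. Suppose that $k>\sqrt n$, $k/q\le c$ and $nr/(qL)\le c$. Then for each fixed $2s$-sparse vector $\Delta$, with probability at least $1-\delta$,*
$$\|O_2^\top B^\top(I-F)\Delta\|^2\le C\|\Delta\|^2\Big(\frac{\sqrt{qk}}{n}+\frac rL\Big)\qquad\text{and}\qquad\|O_2^\top\gamma\|\ge\frac{\|\gamma\|}{2}.$$

The construction of $F$ does not use $\Sigma$, so this proposition serves both $\phi_{\rm u}$ and $\phi_{\rm k}$.

**Theorem 1.** *Assume (A1)–(A3). There are tuning constants and a constant $C$, depending only on $(\alpha,C_0)$, such that the following holds for each pair*
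$$(\phi,\psi)\in\{(\phi_{\rm u},\psi_{\rm u}),\ (\phi_{\rm p},\psi_{\rm p}),\ (\phi_{\rm k},\psi_{\rm k})\}.$$

- *(Validity.) If $\gamma=0$, then $\phi$ rejects with probability at most $\alpha$.*
- *(Power.) If $\|\gamma\|^2\ge C\psi$, then $\phi$ rejects with probability at least $1-\alpha$.*

*The statements are uniform over $\Xi$ for $\phi_{\rm u}$ and $\phi_{\rm p}$. For $\phi_{\rm k}$ they are uniform over $\Xi(\Sigma_0)$, for any known $\Sigma_0$ allowed by (A2).*

**Theorem 2.** *Assume (A1)–(A3). For a constant $c>0$ depending only on $(\alpha,\nu)$,*
$$\rho^2(\Xi)\ \ge\ \rho^2(\Xi(I))\ \ge\ c\Big\{\psi_0+\frac{(qrs)^{1/3}}{n^{4/3}}\Big\}.$$

**Corollary 1.** *Assume (A1)–(A3).*

*(a) For known identity covariance,*
$$c\Big\{\psi_0+\frac{(qrs)^{1/3}}{n^{4/3}}\Big\}\le\rho^2(\Xi(I))\le C\Big\{\psi_0+\frac{(qrs\log p)^{1/3}}{n^{4/3}}\Big\}.$$

*(b) For unknown covariance, if $r\le\max(k,n^2/k^2)$, then $c\,\psi_0\le\rho^2(\Xi)\le C\psi_0$. This holds at every sparsity allowed by (A3) when $r\le n^{2/3}$.*

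Part (a) combines the two theorems. For (b), the extra term $k\sqrt{qr}/n^2$ in $\psi_{\rm u}$ is at most the third term of (3) when $r\le k$, and at most the first when $r\le n^2/k^2$. Finally, $\max(k,n^2/k^2)\ge n^{2/3}$.

When only the spectral norm of $B$ is restricted, so that $r=q$, all four terms of $\psi_{\rm k}$ are needed. Table 2 shows where each one dominates. The four regions meet at $q=k=n^{2/3}$.

**Table 2.** The dominant term of $\psi_{\rm k}$ when $r=q$.

| Region | Rate |
|---|---|
| $k\le\min(n^{1/2}q^{1/4},\,nq^{-1/2})$ | $q^{1/2}/n$ |
| $k\ge\max(q,\,n^{1/2}q^{1/4})$ | $k^2/n^2$ |
| $n^{4/7}q^{1/7}\le k\le q$ | $q^{1/2}k^{3/2}/n^2$ |
| $nq^{-1/2}\le k\le n^{4/7}q^{1/7}$ | $q^{2/3}k^{1/3}/n^{4/3}$ |

### 3.3 The Cost of Computation

By Theorems 1 and 2, the polynomial-time test $\phi_{\rm p}$ is rate optimal when $q$ is bounded. It is also rate optimal for every $q\le c_0n$ when $k\lesssim\sqrt n$, with rate $\sqrt q/n$. The number of exposures therefore need not enter the sparsity condition, as it does in [5]. Beyond these cases there is evidence of a barrier.

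To state it, rotate the rows so that $A$ becomes $\sqrt nI_q$ followed by zeros. The first $q$ rows of $M$ give $\hat B$, whose columns are those of $B$ plus independent $N(0,\Sigma/n)$ noise. The last $n-q$ rows of $(M,Y)$ give a regression sample $(X,y)$ as in (4). We call $(\hat B,X,y)$ the *reduced data*. They are the part of the data that is unchanged by shifts of $\theta_A$.

**Theorem 3.** *Assume (A1)–(A3), and let $d\ge1$ be an integer. There are a null parameter in $\Xi(I)$, with reduced-data law $Q$, and a prior on $\Xi(I)$, with reduced-data marginal $P$, such that the following hold. The prior is supported where*
$$\|\gamma\|^2=\min\Big(\frac{s^2\sqrt{q/d}}{n^2},\ \frac sn\Big),$$
*and every polynomial $f$ of degree at most $d$ in the reduced data satisfies*
$$(\mathbb E_Pf-\mathbb E_Qf)^2\le\{\exp(e^4p^{-2\nu})-1\}\operatorname{Var}_Qf.$$

For $d$ polylogarithmic in $p$ and $p\to\infty$, this matches the second term of $\psi_{\rm p}$ up to logarithms. The first term is unavoidable by Theorem 2.

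Suppose that $q=n^a$ and $s=n^b$ with $0<a<1$ and $1/2<b<1$, and that $p$ is polynomial in $n$. Then $\psi_{\rm u}$ is smaller than the separation in Theorem 3 by a power of $n$. Low-degree bounds are customary evidence of computational hardness [19]. They are not a proof of hardness for all algorithms.

## 4 Concluding Remarks

Under (A1)–(A3) and known identity covariance, the detection rate is now determined for all $(q,s,r)$, up to a cube root of a logarithm. It has two regimes that do not occur with a single exposure.

Two gaps remain. The first is that logarithmic factor. The second concerns unknown covariance with $r>\max(k,n^2/k^2)$, where our bounds differ and we do not know whether the known-covariance rate is attainable. The tuning constants come from concentration inequalities, so the tests establish rates and are not calibrated for routine use.

## Appendix A. Proofs of Proposition 1 and Theorems 1–3

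We use the following standard Gaussian bounds [20, Chapters 2 and 6].

- **(G1)** If $g\sim N(0,\Lambda)$, then $\|g\|\le\sqrt{\operatorname{tr}\Lambda}+\sqrt{2t\|\Lambda\|}$ with probability at least $1-e^{-t}$.
- **(G2)** The singular values of an $a\times b$ standard Gaussian matrix, $a\ge b$, lie within $\sqrt b+t$ of $\sqrt a$ with probability at least $1-2e^{-t^2/2}$.
- **(G3)** Consider a sum of $b$ independent terms, each a product of two jointly Gaussian centered variables of variance at most one. It lies within $C(\sqrt{bt}+t)$ of its mean with probability at least $1-2e^{-t}$.

The set $\mathcal S$ is a union of at most $p^{2s}$ spheres, each with an $\epsilon$-net of at most $(3/\epsilon)^{2s}$ points. Assumption (A3) gives $\log p>1$, $s\le k\le p$, and $n_0\ge n/5$. Lemmas 1–3 are in Appendix B.

### Proof of Proposition 1

Since $p\ge k>\sqrt n$, we have $\log|\mathcal N|\le2s\log(3p\sqrt n)\le6k$.

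Let $\mathcal F_j$ be generated by $(o_i,\hat B_1o_i,\hat B_2o_i)_{i\le j}$. The vectors $W_ao_j$ are independent $N(0,2\Sigma/n)$ and are independent of $O$. Hence, given $\mathcal F_{j-1}$, the vector $o_j$ is uniform on the unit sphere orthogonal to $o_1,\dots,o_{j-1}$.

*Step 1: the mean of a score.* Put $\mu_j(v)=\sqrt n\,v^\top(I-F_j)Bo_j$. Given $\mathcal F_{j-1}$ and $o_j$, the two variables truncated in $\varphi_j(v)$ are independent $N(\mu_j(v),\tau^2)$, with $\tau^2\le2C_0$.

The mean of a truncated $N(\mu,\tau^2)$ variable is an odd function of $\mu$ with derivative $\mathbb P\{|N(\mu,\tau^2)|<1\}$. This derivative lies in $[0,1]$, and is bounded away from zero for $|\mu|\le1/2$. Therefore
$$c\min\{1,\mu_j(v)^2\}\le\mathbb E[\varphi_j(v)\mid\mathcal F_{j-1},o_j]\le\mu_j(v)^2.\tag{11}$$

*Step 2: the weighted score is small.* By construction, $(I-F_j)V_j(I-F_j)\preceq I/L$. Thus $\sum_v\pi_j(v)\mu_j(v)^2\le n\|Bo_j\|^2/L$. Since $\mathbb E\|Bo_j\|^2=\|B\|_F^2/q$, (11) gives
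$$\mathbb E\sum_v\pi_j(v)\varphi_j(v)\le\frac{C_0^2nr}{qL}.\tag{12}$$

*Step 3: every score is small on average.* Let $\Pi_j=\sum_v\prod_{i\le j}\{1+\kappa\varphi_i(v)\}$. Then $\Pi_0=|\mathcal N|$, and $\Pi_j/\Pi_{j-1}=1+\kappa\sum_v\pi_j(v)\varphi_j(v)$. For $|x|\le1/2$ we have $x-x^2\le\log(1+x)\le x$. Hence, for each $v_0\in\mathcal N$,
$$\kappa\sum_{j\le m}\varphi_j(v_0)-m\kappa^2\le\log\Pi_m\le6k+\kappa\sum_{j\le m}\sum_v\pi_j(v)\varphi_j(v).$$
Divide by $m\kappa$, take expectations, and use (11), (12) and $m\ge q/3$. This gives
$$\frac1m\sum_{j\le m}\mathbb E\min\{1,\mu_j(v_0)^2\}\le C\Big(\sqrt{\frac kq}+\frac{nr}{qL}\Big).\tag{13}$$

*Step 4: the reserved exposures.* Let $x_j$ be the projection of $B^\top(I-F_j)v_0$ onto the orthogonal complement of $o_1,\dots,o_{j-1}$. This space has dimension $b\le q$.

Given $\mathcal F_{j-1}$, we have $\mu_j(v_0)^2=n\|x_j\|^2\beta$, where $\beta$ is a squared coordinate of a uniform unit vector in $\mathbb R^b$. Since $\mathbb E\beta=1/b$ and $\mathbb E\beta^2\le3/b^2$, the Paley–Zygmund inequality gives $\mathbb P\{\beta\ge1/(2q)\}\ge1/12$. Therefore
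$$\mathbb E[\min\{1,\mu_j(v_0)^2\}\mid\mathcal F_{j-1}]\ge\tfrac1{24}\min\{1,n\|x_j\|^2/q\}.$$
The columns of $O_2$ lie in the same complement, so $\|x_j\|\ge\|O_2^\top B^\top(I-F_j)v_0\|$. Thus (13) implies
$$\mathbb E\min\Big\{1,\frac nq\|O_2^\top B^\top(I-F)v_0\|^2\Big\}\le C\Big(\sqrt{\frac kq}+\frac{nr}{qL}\Big).$$

If the constant $c$ in the statement is small, the right side is below $\delta/2$. Markov's inequality then gives
$$\|O_2^\top B^\top(I-F)v_0\|^2\le C\Big(\frac{\sqrt{qk}}{n}+\frac rL\Big)$$
with probability at least $1-\delta/2$. For $\Delta\neq0$, take $v_0$ within $n^{-1/2}$ of $\Delta/\|\Delta\|$. The approximation contributes at most $C_0^2/n$ to the squared norm, up to a factor of two, and is absorbed.

Finally, for $\gamma\neq0$ the ratio $\|O_2^\top\gamma\|^2/\|\gamma\|^2$ has a beta distribution with mean at least $1/2$ and variance at most $1/(2q)$. It is below $1/4$ with probability at most $8/q\le\delta/2$. ∎

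### Proof of Theorem 1

Put $\delta=\alpha/10$. The restricted eigenvalue property of Gaussian designs and the Lasso error bound [20, Theorems 7.13 and 7.16] give squared error at most $Ck/n$ with probability at least $1-\delta$. Keeping the $s$ largest entries at most doubles the error norm. So, with that probability,
$$\|\Delta\|^2\le Ck/n.\tag{14}$$

Let $\mathcal F$ be generated by $(X_0,y_0)$ and, when $F$ is learned, also by $O$, $J$ and $(\hat B_ao_j)_{j\le m,\,a=1,2}$. When $F$ is learned, write $B$, $W_a$ and $\gamma'$ for $BO_2$, $W_aO_2$ and $O_2^\top\gamma$. Otherwise put $\gamma'=\gamma$. In either case $W_1,W_2$ and the samples $(X_a,y_a)_{a=1,2}$ are independent of $\mathcal F$, and $W_a$ has at most $q$ columns. Define
$$\vartheta=\hat\theta+F\Delta,\qquad g=B^\top\vartheta=\gamma'-B^\top(I-F)\Delta.$$

We claim that, on an event in $\mathcal F$ of probability at least $1-2\delta$, (14) holds and
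$$\|\gamma'\|\ge\|\gamma\|/2,\qquad\|g-\gamma'\|^2\le C\psi.\tag{15}$$
This is immediate for $F=I$. For $F=0$ it follows from (14), since in that case $k/n\le\psi_{\rm p}$.

For a learned $F$, the hypotheses of Proposition 1 hold once $C_1$ is large. The vector $\Delta$ is independent of the data used to learn $F$, so
$$\|g-\gamma'\|^2\le C\Big(\frac{q^{1/2}k^{3/2}}{n^2}+\frac{kr}{nL}\Big).$$
The last term equals $k\sqrt{qr}/n^2$ for $\phi_{\rm u}$, and is at most $(qrk)^{1/3}n^{-4/3}$ for $\phi_{\rm k}$. This proves (15).

Work on this event, conditionally on $\mathcal F$, and note that $\|\vartheta\|\le C$. We will show that, with probability at least $1-8\delta$,
$$\big|T-\|g\|^2\big|\le\tfrac12\|g\|^2+C\psi.\tag{16}$$
Under the null, (15) and (16) give $T\le C\psi$, which fixes $C_3$. In general they give $T\ge\|\gamma\|^2/16-C\psi$. Both assertions of the theorem follow.

*The statistic (5).* Substituting $y_a-X_a\hat\theta=X_a\Delta+\sigma z_a$ gives
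$$\hat\gamma_a=g+\xi_a+R_a^\top\Delta,\qquad\xi_a=W_a^\top\vartheta+\sigma U_a^\top z_a/\sqrt{n_0}.$$
The weights $U_a$ depend only on $(F,X_a,\hat B_a)$, and $\|U_a\|\le C_2$. Hence $\xi_a$ is centered with covariance at most $CI/n$. The quantities with $a=1$ and $a=2$ are independent.

By Lemma 1, it suffices to show that $\|R_a^\top\Delta\|^2\le C\psi$ with probability at least $1-\delta$. We use Lemma 2, with a smaller failure probability where several of its bounds are combined.

- *Constraint (6), with $F=I$.* The candidate $U_B$ of Lemma 2 has residual $R_B-W_a$, and $\|R_B-W_a\|_{\mathcal S}^2\le C(k+q)/n$. So (6) is feasible, and (14) gives $\|R_a^\top\Delta\|^2\le Ck(k+q)/n^2$. This is at most $C\psi_0$ if $k\le\sqrt n$ or $q\le C_1k$. It is at most $C\psi_{\rm u}$ if $q\le C_1(k+r)$.

- *Constraint (6), with learned $F$.* Put $G=F\hat B_a$, which is independent of $X_a$. As $L\le n$, Lemma 2(b) gives $\|G\|\le C$. Also $\mathbb E\|G\|_F^2\le C(r+Lq/n)\le C\sqrt{qr}$. By Markov's inequality and Lemma 2(a), the candidate $U_G$ satisfies (6). Thus $\|R_a^\top\Delta\|^2\le Ck(k+\sqrt{qr})/n^2\le C\psi_{\rm u}$.

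- *Constraint (7).* The candidate $U_B$ is feasible by Lemma 2(c), because $(R_B-W_a)(R_B-W_a)^\top\preceq2R_BR_B^\top+2W_aW_a^\top$. Since $\|\Delta\|_1^2\le2s\|\Delta\|^2$,
$$\|R_a^\top\Delta\|^2\le\frac{C_2}{n}(q+2k\sqrt q)\|\Delta\|^2\le C\Big(\frac{qk}{n^2}+\frac{\sqrt q\,k^2}{n^2}\Big).$$
This is at most $C\psi_{\rm p}$, because $k\sqrt q\le n$ here.

- *The case $F=0$.* Here $R_a=0$.

This proves (16) for $\phi_{\rm u}$, for $\phi_{\rm p}$, and for the first case of $\phi_{\rm k}$.

*The statistic (10).* Here $k\le q\le n\le L$. We first check that $D^*=FW_1W_2^\top F$ satisfies (9) with probability at least $1-\delta$.

For fixed unit vectors $v,v'$, (G3) gives $|v^\top D^*v'|\le C(\sqrt{qt}+t)/n$ with probability at least $1-2e^{-t}$. Take $t=Ck$ and a union bound over pairs in a $1/4$-net of each sphere of $\mathcal S$. This gives the first constraint.

Lemma 2(b) gives $\|FW_a\|\le C\sqrt{L/n}$ and $\|FW_a\|_{\mathcal S}\le C\sqrt{q/n}$. Multiplying these bounds gives the second constraint. For the third,
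$$\|F\hat B_1\hat B_2^\top F-D^*\|_F\le\|B\|_F\big(\|B\|+\|FW_1\|+\|FW_2\|\big)\le C\sqrt{qL/n}.$$
Hence the chosen $D$ satisfies (9).

Write $\hat\Delta_a=\Delta+\varepsilon_a$. The vectors $\varepsilon_1,\varepsilon_2$ are independent of each other and of $(\hat B_1,\hat B_2,D)$. They are centered, with covariance
$$\{(\sigma^2+\Delta^\top\Sigma\Delta)\Sigma^{-1}+\Delta\Delta^\top\}/n_0\preceq CI/n.$$
Expanding (10),
$$\begin{aligned}T={}&(\hat B_1^\top\vartheta)^\top(\hat B_2^\top\vartheta)-\Delta^\top D\Delta+\varepsilon_1^\top(F\hat B_1\hat B_2^\top\vartheta-D\Delta)\\&+\varepsilon_2^\top(F\hat B_2\hat B_1^\top\vartheta-D^\top\Delta)+\varepsilon_1^\top(F\hat B_1\hat B_2^\top F-D)\varepsilon_2.\end{aligned}$$

By Lemma 1, the first term is within $\|g\|^2/4+C\sqrt q/n$ of $\|g\|^2$, with probability at least $1-3\delta$. By (9) and (14), the second is at most $Cq^{1/2}k^{3/2}/n^2$ in absolute value.

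With probability at least $1-\delta$, we have $\|\hat B_a^\top\vartheta\|\le\|g\|+C\sqrt{q/n}$ and $\|F\hat B_a\|\le C\sqrt{L/n}$ for $a=1,2$. Together with (9), this bounds the norms of the vectors multiplying $\varepsilon_1$ and $\varepsilon_2$ by $C(\sqrt{L/n}\,\|g\|+\sqrt{qL}/n)$.

Given $(\hat B_1,\hat B_2)$, the last term has second moment at most $Cn^{-2}\|F\hat B_1\hat B_2^\top F-D\|_F^2\le CqL/n^3$. By Chebyshev's inequality, with a further failure probability $\delta$, the last three terms together are at most
$$C\Big(\frac{\sqrt L}{n}\|g\|+\frac{\sqrt{qL}}{n^{3/2}}\Big)\le\frac{\|g\|^2}{4}+C\Big(\frac L{n^2}+\frac{\sqrt{qL}}{n^{3/2}}\Big)$$
in absolute value. Since $r,k\le q$, (8) gives $L\le Cqn$, so $L/n^2\le C\sqrt{qL}/n^{3/2}$. Finally, (8) also gives
$$\frac{\sqrt{qL}}{n^{3/2}}\le C\Big\{\frac{\sqrt q}{n}+\frac{(qrk)^{1/3}}{n^{4/3}}\Big\}.$$
This proves (16). ∎

### Proof of Theorem 2

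Take $\Sigma=I$ throughout. Give $\theta_A$ an independent $N(0,\tau^2I)$ prior. The $q$ rotated outcomes omitted from the reduced data equal $\sqrt n\,\theta_A$ plus a term that does not involve $\theta_A$.

As $\tau\to\infty$, the law of the full data therefore approaches, in total variation, the product of the reduced-data law and $N(0,n\tau^2I)$. It suffices to construct null and alternative mixtures whose reduced-data laws are at total variation distance less than $1-2\alpha$. We treat the four terms separately.

Below, $w$ is uniform on $\{\pm q^{-1/2}\}^q$ unless stated otherwise, and primes denote independent copies. We use
$$\mathbb E\exp(x\,w^\top w')=\cosh(x/q)^q\le\exp\{x^2/(2q)\}.\tag{17}$$

*The first term.* Take $\theta=e_1$ and $\sigma=1$. Compare $B=0$ with $B=he_1w^\top$, where $h^2=c\sqrt q/n$. By (17), the chi-squared divergence is at most $e^{c^2/2}-1$, which is small for small $c$. Under the alternative, $\|\gamma\|^2=h^2$.

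*The second and third terms.* Let $\eta$ have $s$ entries equal to $s^{-1/2}$ on a uniformly random support, and zeros elsewhere. For $t,h\in(0,1]$, compare
$$Q:\ B=0,\ \theta=0,\ \sigma^2=1+t^2\qquad\text{with}\qquad P:\ B=h\eta w^\top,\ \theta=t\eta,\ \sigma=1.\tag{18}$$
These parameters lie in $\Xi(I)$, and $\|\gamma\|^2=t^2h^2$ under $P$.

Put $H=s\,\eta^\top\eta'$ and $\tilde t^2=t^2/(1+t^2)\le1/2$. Lemma 3 and the corresponding identity for Gaussian shifts give
$$1+\chi^2(P,Q)=\mathbb E\Big[\Big(1-\frac{\tilde t^2H}{s}\Big)^{-(n-q)}\exp\Big(\frac{nh^2H}{s}w^\top w'\Big)\Big].\tag{19}$$

Take $t^2=ck/n$ with $c\le\nu/3$. Since $(1-x)^{-1}\le e^{2x}$ on $[0,1/2]$, the first factor is at most $p^{2cH}$. For the second factor, make one of two choices:

- fix $w=e_1$ and take $h^2=ck/n$;
- keep $w$ random and take $h^2=c\sqrt{qk}/n$.

In both cases its mean over $(w,w')$ is at most $p^{cH}$. For the second choice this uses (17) and $H\le s$.

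The overlap $H$ is hypergeometric. Its moment generating function is bounded by the binomial one [21, Theorem 4], so
$$\mathbb Ee^{xH}\le\exp\{(e^x-1)s^2/p\}.\tag{20}$$
Hence
$$1+\chi^2(P,Q)\le\exp\{p^{-2\nu}(p^{3c}-1)\}\le\exp(3c\,p^{-\nu}\log p)\le e^{3c/\nu},$$
which is close to one for small $c$. The two choices give $\|\gamma\|^2=c^2k^2/n^2$ and $\|\gamma\|^2=c^2q^{1/2}k^{3/2}/n^2$.

*The fourth term.* Choose a large constant $\Lambda\ge2$, and then a larger constant $C_*$, both depending only on $\alpha$. We may assume that
$$rs\ge C_*n\sqrt q,\tag{21}$$
since otherwise the fourth term is at most $C_*^{1/3}\sqrt q/n$. Put
$$\ell=s-1,\qquad b=\big\lceil\Lambda\{nr^2/(qs)\}^{1/3}\big\rceil,\qquad L=\ell b.$$
By (21), $nr^2/(qs)\ge1$, $s\ge C_*\sqrt n$ and $q\ge C_*^2$. Therefore
$$n\le\tfrac12\Lambda(nr^2s^2/q)^{1/3}\le L\le2\Lambda(nr^2s^2/q)^{1/3}\le2\Lambda C_*^{-4/3}s^2\le p-1.$$

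Divide $L$ coordinates into $\ell$ blocks of size $b$. Let $u\in\mathbb R^L$ have one entry equal to $1/(4\sqrt n)$ in each block, placed uniformly and independently, and zeros elsewhere. Then $\|u\|^2=\ell/(16n)\le1/16$.

Independently, let $\Gamma\in\mathbb R^{L\times q}$ have independent $N(0,v/n)$ entries, where $v=nr/(16Lq)\le1$. Take $\sigma=1$ and
$$\theta=\begin{pmatrix}1\\u\\0\end{pmatrix},\qquad B_\pm=\begin{pmatrix}\pm u^\top\Gamma\\ \Gamma\\0\end{pmatrix}.$$
The mediation effect is zero for $B_-$, and is $2\Gamma^\top u$ for $B_+$.

By (G2), $\|\Gamma\|\le3\sqrt{vL/n}$ except with probability $2e^{-L/2}$. On that event $\|B_\pm\|^2\le r/q$, and so $\|B_\pm\|_F^2\le r$. Also, except with probability $e^{-q/16}$,
$$\|2\Gamma^\top u\|^2\ge\frac{2qv\|u\|^2}{n}\ge\frac{c\,rs}{nL}\ge\frac c\Lambda\,\frac{(qrs)^{1/3}}{n^{4/3}}.$$
Conditioning the priors on these events changes the mixtures by arbitrarily little when $C_*$ is large. It remains to compare the unconditioned mixtures $P_+$ and $P_-$.

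Subtract the first column of $X$ from $y$, and discard the coordinates that are independent of everything else and have a fixed law. What remains is:

- $\mathcal D_0$, a regression sample of size $n-q$ with design $N(0,I_L)$, coefficient $u$ and noise variance one;
- $\mathcal D_j=(x_j,\zeta_j)$ for $j\le q$, where $\zeta_j$ is the first entry of column $j$ of $\sqrt n\hat B$, and $x_j$ holds the next $L$ entries.

Integrate out $\Gamma$. Given $u$, these pieces are independent, and each $\mathcal D_j$ with $j\ge1$ is centered Gaussian with
$$\operatorname{Cov}(x_j)=(1+v)I,\qquad\operatorname{Var}(\zeta_j)=1+v\|u\|^2,\qquad\operatorname{Cov}(x_j,\zeta_j)=\pm vu.$$

Let $P_0$ give $\mathcal D_0$ its marginal law, and make all the $x_j$ and $\zeta_j$ independent of it and of each other, with the same marginals as above. Apply the chain rule for Kullback–Leibler divergence, the bound $\mathrm{KL}\le\chi^2$, and Lemma 3. Let $u_j,u_j'$ be independent draws from the posterior of $u$ under $P_\pm$, given $\mathcal D_0,\dots,\mathcal D_{j-1}$. Since $0\le u_j^\top u_j'\le1/16$,
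$$\mathrm{KL}(P_\pm,P_0)\le\sum_{j=1}^q\mathbb E\big[(1-v^2u_j^\top u_j')^{-1}-1\big]\le2v^2\sum_{j=1}^q\mathbb E\big\|\mathbb E[u\mid\mathcal D_0,\dots,\mathcal D_{j-1}]\big\|^2.\tag{22}$$

We bound the last expectation block by block. By Jensen's inequality, it can only increase if we condition on all the data and on all the other blocks of $u$.

Given the other blocks, let $f_1,\dots,f_b$ be the densities of the data for the $b$ possible positions, and let $\bar f$ be their average. By convexity of $1/x$, the expected sum of squared posterior probabilities is
$$\frac1{b^2}\sum_i\int\frac{f_i^2}{\bar f}\le\frac1b\max_{i,i'}\int\frac{f_i^2}{f_{i'}}.$$

Each of the $n$ observations in $\mathcal D_0,\dots,\mathcal D_q$ is a Gaussian regression observation. Its design law and noise variance do not depend on the position, and the noise variance is at least one. For $j\ge1$ the coefficient is $\pm vu/(1+v)$.

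Changing the position therefore shifts each conditional mean by a centered Gaussian variable $S$ of variance at most $1/(8n)$. Each observation contributes a factor at most $\mathbb Ee^{S^2}\le\{1-1/(4n)\}^{-1/2}$ to the integral, so $\int f_i^2/f_{i'}\le2$.

Each expectation on the right of (22) is thus at most $\ell/(8nb)$. Using $v\le nr/(\ell bq)$,
$$\mathrm{KL}(P_\pm,P_0)\le\frac{qv^2\ell}{4nb}\le\frac{nr^2}{4q\ell b^3}\le\frac1{2\Lambda^3}.$$
Pinsker's inequality gives $\mathrm{TV}(P_+,P_-)\le\Lambda^{-3/2}$, which is small. The largest of the four bounds is at least a quarter of their sum, and the theorem follows. ∎

### Proof of Theorem 3

Use (18) with random $w$, and with $t^2=s/n$ and $h^2=\min(1,s\sqrt{q/d}/n)$. This gives the stated value of $\|\gamma\|^2$.

Rescale the reduced data so that they are standard Gaussian under $Q$. Let $\mathcal L_{\eta,w}$ be the likelihood ratio for fixed $(\eta,w)$, and let $\mathcal L=\mathbb E\mathcal L_{\eta,w}$. Write $\mathcal L^{\le d}$ for the projection of $\mathcal L$ onto polynomials of degree at most $d$ in $L^2(Q)$. By the Cauchy–Schwarz inequality, it suffices to show that $\|\mathcal L^{\le d}\|_{L^2(Q)}^2\le\exp(e^4s^2/p)$.

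For $\lambda\in(0,1]$, the Ornstein–Uhlenbeck operator multiplies the Hermite component of degree $i$ by $\lambda^i$. Applied to $\mathcal L_{\eta,w}$, it multiplies the mean by $\lambda$ and the cross-covariance by $\lambda^2$.

Consider the inner products of the degree-$i$ components of $\mathcal L_{\eta,w}$ and $\mathcal L_{\eta',w'}$, averaged over $(w,w')$. As in (19), their generating function is
$$\Phi_H(\lambda)=\Big(1-\frac{\lambda^2\tilde t^2H}{s}\Big)^{-(n-q)}\cosh\Big(\frac{\lambda nh^2H}{sq}\Big)^q\le\exp\Big(2H+\frac{\lambda^2H^2}{2d}\Big).$$
This power series has nonnegative coefficients. The sum of those up to degree $d$ is therefore at most $\lambda^{-d}\Phi_H(\lambda)$, for any $\lambda\in(0,1]$.

Choose $\lambda=\min(1,d/H)$, with $\lambda=1$ if $H=0$. Then $\lambda^{-d}\le e^H$ and $\lambda^2H^2/(2d)\le H/2$. So $\|\mathcal L^{\le d}\|_{L^2(Q)}^2\le\mathbb Ee^{4H}$, and (20) completes the proof. ∎

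## Appendix B. Lemmas

In Lemmas 1 and 2, the constants may depend on a fixed $\delta\in(0,1)$ and on the constants in the hypotheses.

**Lemma 1.** *Let $g$ be a fixed vector of dimension at most $q$, and let $\hat\gamma_a=g+\xi_a+\varrho_a$ for $a=1,2$. Suppose that the pairs $(\xi_1,\varrho_1)$ and $(\xi_2,\varrho_2)$ are independent, that $\xi_a$ is centered with covariance at most $CI/n$, and that $\mathbb P(\|\varrho_a\|>\omega)\le\delta$. Then, with probability at least $1-3\delta$,*
$$\big|\hat\gamma_1^\top\hat\gamma_2-\|g\|^2\big|\le\tfrac14\|g\|^2+C'(\sqrt q/n+\omega^2).$$

*Proof.* At a cost of probability $2\delta$, replace $\varrho_a$ by $\varrho_a\mathbf 1\{\|\varrho_a\|\le\omega\}$. Then $|g^\top(\varrho_1+\varrho_2)+\varrho_1^\top\varrho_2|\le2\omega\|g\|+\omega^2$.

The remaining terms are
$$g^\top(\xi_1+\xi_2)+\xi_1^\top\xi_2+\xi_1^\top\varrho_2+\varrho_1^\top\xi_2.$$
By independence, their sum has second moment at most a constant times $\|g\|^2/n+q/n^2+\omega^2/n$. Apply Chebyshev's inequality, and then $xy\le\epsilon x^2+y^2/\epsilon$ with small $\epsilon$. ∎

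**Lemma 2.** *Assume (A1)–(A3). Let $X$ be distributed as $X_a$. Let $W$ have at most $q$ independent $N(0,2\Sigma/n)$ columns. Let $G$ be a fixed matrix with $p$ rows, at most $q$ columns and bounded spectral norm. Put*
$$U_G=X\Sigma^{-1}G/\sqrt{n_0},\qquad R_G=X^\top U_G/\sqrt{n_0}-G.$$
*Each of the following holds with probability at least $1-\delta$.*

*(a) We have $\|U_G\|\le C$ and $\|R_G\|_{\mathcal S}^2\le C(\|G\|_F^2+k)/n$.*

*(b) For a fixed orthogonal projection $F$, we have $\|FW\|^2\le C(\operatorname{rank}F+q)/n$ and $\|FW\|_{\mathcal S}^2\le C(q+k)/n$.*

*(c) For $R=R_G$ and for $R=W$, there is a symmetric $\Psi$ with $RR^\top\preceq C(qI+\Psi)/n$ and $\|\Psi\|_\infty\le C\sqrt q\log p$.*

*Proof.* Write $X=\tilde X\Sigma^{1/2}$, where $\tilde X$ is standard Gaussian. Write $\Sigma^{-1/2}G=\tilde QK$, where $\tilde Q$ has at most $q$ orthonormal columns and $\|K\|\le C$. Put $S=\tilde Q^\top\tilde X^\top\tilde X\tilde Q/n_0$. By (G2), with the required probability,
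$$\|S-I\|\le C\sqrt{q/n}.\tag{23}$$

(a) Since $U_G=\tilde X\tilde QK/\sqrt{n_0}$, (23) gives $\|U_G\|\le C$.

Fix $v\in\mathcal S$, and put $\zeta=Xv$ and $\tau^2=v^\top\Sigma v$. Given $\zeta$, the vector $R_G^\top v$ is Gaussian. Its mean is $\{\|\zeta\|^2/(n_0\tau^2)-1\}G^\top v$, and its covariance is at most $\|\zeta\|^2G^\top\Sigma^{-1}G/n_0^2$.

For $t\le n_0$, (G3) and (G1) give $\|R_G^\top v\|\le C(\|G\|_F+\sqrt t)/\sqrt n$ with probability at least $1-3e^{-t}$. Take $t=Ck$, which (A3) permits, and a union bound over $1/2$-nets of the spheres of $\mathcal S$.

(b) The first bound follows from (G2), applied in the row space of $F\Sigma^{1/2}$. For the second, $W^\top Fv$ is centered Gaussian with covariance at most $2C_0I/n$. Apply (G1) and the same union bound.

(c) Suppose that $\Gamma$ has at most $q$ independent $N(0,\Lambda)$ columns, with $\|\Lambda\|\le C$. By (G3) and a union bound, the entries of $\Psi=\Gamma\Gamma^\top-\mathbb E\Gamma\Gamma^\top$ are at most $C\sqrt q\log p$ in absolute value. Also $\mathbb E\Gamma\Gamma^\top\preceq CqI$. Taking $\Gamma=\sqrt n\,W$ proves the claim for $W$.

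For $R_G$, write $\tilde X\tilde Q=\sqrt{n_0}\,\tilde PS^{1/2}$, where $\tilde P$ has orthonormal columns. Then
$$R_G=\Sigma^{1/2}\tilde Q(S-I)K+\Gamma S^{1/2}K/\sqrt{n_0},\qquad\Gamma=\Sigma^{1/2}(I-\tilde Q\tilde Q^\top)\tilde X^\top\tilde P.$$
The matrix $\tilde X(I-\tilde Q\tilde Q^\top)$ is independent of $\tilde X\tilde Q$. Hence $\Gamma$ has independent, identically distributed Gaussian columns with covariance at most $C_0I$. By (23), $R_GR_G^\top\preceq C(qI+\Gamma\Gamma^\top)/n$, and the claim follows. ∎

**Lemma 3.** *For $\|x\|<1$, let $P_x$ be the centered Gaussian law with covariance*
$$\Lambda_x=\begin{pmatrix}I&x\\x^\top&1\end{pmatrix}.$$
*Then $\int dP_x\,dP_{x'}/dP_0=(1-x^\top x')^{-1}$.*

*Proof.* Both covariance matrices have eigenvalues in $(0,2)$, so the Gaussian integral converges. It equals $\det\{I-(\Lambda_x-I)(\Lambda_{x'}-I)\}^{-1/2}$. The matrix product is block diagonal with blocks $xx'^\top$ and $x^\top x'$, so the determinant is $(1-x^\top x')^2$. ∎
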